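# Error Bounds for Vector-Valued Functions: Local Slope Estimates at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk and Kruger enclosed the error bound modulus of a vector-valued function between two nonlocal slopes, which differ in general. For functions with closed epigraph from a complete separable metric space to an ordered separable Banach space, we compare the modulus with a local slope computed on the sublevel set. At almost every level and at every point of the sublevel set, the modulus is either zero or lies between this slope divided by $\Lambda$ and the slope itself, where $\Lambda$ depends only on the ordered space. If the image space is finite dimensional or has an order unit norm, then $\Lambda=1$, and a positive modulus is given by an exact formula. For every ordering cone with interior points, $\Lambda$ is finite and best possible.

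*Mathematics Subject Classification.* 49J52, 49J53, 58C06.

*Key words.* Error bounds, slope, ordered Banach space, density point.

## 1. Introduction

An error bound estimates the distance to the solution set of a constraint system by the residual. Such estimates underlie exact penalization, subdifferential calculus and convergence rates of algorithms; see the surveys by Azé [1] and Pang [21]. The best local constant is the error bound modulus.

For a function $f$ on a metric space with values in an ordered normed space, Bednarczuk and Kruger [4, Theorem 4.2] proved that

$$
{}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)\le \operatorname{Er}f(\bar x)\le{}^{+}\overline{|\nabla f|}^{\diamond}(\bar x), \tag{1}
$$

the first inequality under completeness, semicontinuity and boundedness assumptions. Vector slopes were studied further by Ha [15]. Both inequalities in (1) can be strict at every point, even for a linear function.

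Exact formulas are known in terms of the nonlocal slope of the residual [3, 10, 19]. That slope involves all points of the space, including the solutions to which the distance is being estimated. Local slopes give exact formulas for convex functions [10, 19], for lower $C^1$ functions on $\mathbb R^n$ [20], and for error bounds required uniformly over an interval of levels [2]. In general they give only a lower estimate. Sard-type theorems provide regularity at almost all levels, but for smooth or tame data [7, 16].

We introduce a local slope $\overline\sigma_y(\bar x)$, computed at points of the $y$-sublevel set near $\bar x$. Suppose that the domain is complete and separable, the image space is a separable Banach space, and the epigraph is closed. We prove that, for almost every $y$ and all $\bar x$ in the sublevel set,

$$
\operatorname{Er}_yf(\bar x)=0\qquad\text{or}\qquad \Lambda^{-1}\,\overline\sigma_y(\bar x)\le\operatorname{Er}_yf(\bar x)\le\overline\sigma_y(\bar x). \tag{2}
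$$

The constant $\Lambda$ measures the noncompactness of the unit ball relative to the order; the lower estimate is void if $\Lambda=\infty$. In finite dimensions $\Lambda=1$ for all norms and cones. There, at almost every level, the estimates (1) can be replaced by an equality whenever their lower bound is positive. For cones with interior points, as in [4], we prove that $\Lambda$ is optimal. The result says nothing about a prescribed level, and it does not by itself exclude a zero modulus. Examples show that neither restriction can be dropped.

Several ideas are borrowed. Our slope is a metric form of the quantity in Aubin's criterion for metric regularity [11]; compare Frankowska's variations [14]. That criterion needs a bound at all nearby levels. Density points are used here as in the metric differentiability theorems of Kirchheim [18] and Duda [12], and arguments valid for almost all right-hand sides appear in Clarke's work on calmness [9]. The main new steps are a descent along lines which crosses the levels where no slope information is available, and the construction showing that $\Lambda$ is optimal.

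Section 2 contains the definitions, and Section 3 introduces the slopes. The main theorem, its sharpness and the resulting criteria are in Section 4.

The closed unit ball is denoted by $\mathbb B$, and $|K|$ is the Lebesgue measure of $K\subset\mathbb R$. We put $\inf\emptyset=\infty$, and $t/0=\infty$, $t/\infty=0$ for $t>0$. The supremum of an empty set of nonnegative numbers is $0$.

## 2. Definitions

Throughout, $X$ is a metric space, $Y$ is a real normed space, $f:X\to Y$, and $C\ne Y$ is a closed convex cone in $Y$ with positive dual cone $C^*$. We write $y\le y'$ if $y'-y\in C$, and put

$$
S_y:=\{x\in X\mid f(x)\le y\},\qquad \operatorname{epi}f:=\{(x,y)\mid x\in S_y\},
$$
$$
f_y^+(x):=d(y-f(x),C)=\inf\{\|y'-y\|\mid x\in S_{y'}\}. \tag{3}
$$

As in [4], $f_y$ equals $y$ on $S_y$ and $f$ elsewhere. The function $f$ is *$C$-lower semicontinuous* if, for all $x$ and $\varepsilon>0$, one has $f(u)\in f(x)+\varepsilon\mathbb B+C$ for $u$ near $x$. Since $C$ is closed, such a function has a closed epigraph.

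The *error bound modulus* at $\bar x\in S_y$ is

$$
\operatorname{Er}_yf(\bar x):=\liminf_{x\to\bar x,\ x\notin S_y}\frac{f_y^+(x)}{d(x,S_y)}.
$$

For $y=f(\bar x)$ it is the modulus $\operatorname{Er}f(\bar x)$ in (1).

To localize, take an open set $U\subset X$ and $L>0$, and define $S_y^U:=S_y\cup(X\setminus U)$ and

$$
A(U,L):=\{y\in Y\mid d(x,S_y^U)\le L\|y'-y\|\ \text{ for all } y'\in Y,\ x\in S_{y'}^U\}.
$$

If $\operatorname{epi}f$ is closed, so is $\{(x,y)\mid x\in S_y^U\}$.

**Proposition 2.1.**

(i) *If $\operatorname{Er}_yf(\bar x)>1/L$, then $y\in A(U,L)$ for all sufficiently small open neighborhoods $U$ of $\bar x$.*

(ii) *Let $\bar x\in U\cap S_y$ and $M,T_0>0$. If $d(x,S_y^U)\le MT$ whenever $0<T<T_0$, $v\in\mathbb B$ and $x\in S_{y+Tv}$, then $\operatorname{Er}_yf(\bar x)\ge1/M$.*

(iii) *If $X$ is complete and $\operatorname{epi}f$ is closed, then $A(U,L)$ is closed.*

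*Proof.* (i) For small $U$ we have $d(x,S_y)\le Lf_y^+(x)$ on $U$, while $d(x,S_y^U)=0$ outside $U$. Now use (3).

(ii) For $x$ near $\bar x$ we have $d(x,S_y^U)=d(x,S_y)<MT_0$. This gives $d(x,S_y)\le Mf_y^+(x)$ if $f_y^+(x)\ge T_0$. Otherwise the same inequality follows from (3) and the assumption by letting $T\downarrow f_y^+(x)$.

(iii) Let $y\in\operatorname{cl}A(U,L)$, $x_0\in S^U_{y_0}$ and $\eta>0$. For $k\ge1$ choose $y_k\in A(U,L)$ with $\|y_k-y\|\le\eta2^{-k}$, and then, inductively, $x_k\in S^U_{y_k}$ with

$$
d(x_k,x_{k-1})\le L\|y_k-y_{k-1}\|+\eta2^{-k}.
$$

These distances sum to at most $L\|y_0-y\|+(2L+1)\eta$. Hence $(x_k)$ converges, and its limit lies in $S_y^U$. Let $\eta\downarrow0$. ∎

The constant in (2) is

$$
\Lambda:=\inf\{\lambda>0\mid \text{for every }\varepsilon>0\text{ there is a finite }F\subset\lambda\mathbb B\text{ with }\mathbb B\subset F+\varepsilon\mathbb B-C\}. \tag{4}
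$$

If $\operatorname{int}C\ne\emptyset$, we also put

$$
\mathring C:=\{c\in C\mid d(c,Y\setminus C)=1\},\qquad \kappa:=\inf\{\|c\|\mid c\in\mathring C\}.
$$

Note that $\mathbb B\subset c-C$ for every $c\in\mathring C$.

**Proposition 2.2.** *Let $Y$ be a separable Banach space.*

(i) *$\Lambda$ is the supremum of $1/\|a\|$ over all weak\* limits $a$ of sequences of unit vectors in $C^*$. In particular, $\Lambda\ge1$.*

(ii) *If $\dim Y<\infty$, then $\Lambda=1$. If $\operatorname{int}C\neq\emptyset$, then $\Lambda\le\kappa<\infty$.*

*Proof.* (i) Let unit vectors $b_n\in C^*$ converge weak\* to $a$, and let $\lambda,\varepsilon,F$ be as in (4). Then $1\le\max_{w\in F}\langle b_n,w\rangle+\varepsilon$, and in the limit $1\le\lambda\|a\|+\varepsilon$. Thus $\Lambda\ge1/\|a\|$. Since $C^*\ne\{0\}$, a constant sequence gives $\Lambda\ge1$.

Conversely, let $0<\lambda<\Lambda$, let $(w_i)$ be dense in $\lambda\mathbb B$, and put $F_n:=\operatorname{conv}\{w_1,\dots,w_n\}$. As $F_n$ is compact, the convex set $F_n-C$ is closed and, by (4), does not contain $\mathbb B$. Separation gives a unit vector $b_n\in C^*$ with $\langle b_n,w_i\rangle<1$ for $i\le n$. A subsequence converges weak\* to some $a$, and $\lambda\|a\|\le1$.

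(ii) Take for $F$ an $\varepsilon$-net of $\mathbb B$ in the first case, and a single point of $\mathring C$ in the second. ∎

For an order unit norm, such as the supremum norm on a space of continuous functions with the pointwise order, $\Lambda=\kappa=1$. For the orthant in Euclidean $\mathbb R^m$, $\Lambda=1$ and $\kappa=\sqrt m$. For the cone $\{(s,z)\mid\|z\|\le s\}$ in the Hilbert space $\mathbb R\times\ell^2$, $\Lambda=\sqrt2$. Indeed, $(\sqrt2,0)\in\mathring C$, and one can take $b_n=(1,e_n)/\sqrt2$ with $(e_n)$ orthonormal.

We call a Borel probability measure $\mu$ on a separable Banach space $Y$ *admissible* if there is a dense linear subspace $H$ such that all translates of $\mu$ by vectors of $H$ have the same null sets as $\mu$. Every nondegenerate Gaussian measure is admissible, with $H$ its Cameron–Martin space [5]. In finite dimensions, our statements for admissible measures therefore hold Lebesgue almost everywhere.

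We say that $E\subset Y$ is *thick at $y$ along $w$* if $\{s\in\mathbb R\mid y+sw\in E\}$ contains a measurable set of density one at $0$.

**Proposition 2.3.** *Let $\mu$ be admissible, $w\in H$, and let $E$ be $\mu$-measurable. Then $E$ is thick along $w$ at $\mu$-almost every point of $E$.*

*Proof.* Passing to a subset of equal measure, we may assume that $E$ is Borel. The integral $\int_{-T}^T\mathbf 1_E(y+sw)\,ds$ is Borel in $y$ and continuous in $T$. Hence the set $N$ of points of $E$ at which $E$ is not thick along $w$ is Borel. By Lebesgue's density theorem, $\{s\mid y+sw\in N\}$ is null for every $y$. Fubini's theorem gives $\mu(N-sw)=0$ for some $s$, so $\mu(N)=0$. ∎

## 3. Slopes on a sublevel set

**3.1. Slopes.** For $x\in S_y$ and $w\in Y$, define the *level slope in the direction $w$* and the *level slope* by

$$
\sigma_y(x;w):=\limsup_{t\downarrow0,\ w'\to w}\frac{t}{d(x,S_{y-tw'})},\qquad \sigma_y(x):=\inf_{v\in\mathbb B}\sigma_y(x;v), \tag{5}
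$$

where $w'=w$ is allowed. They depend only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. If $Y=\mathbb R$ and $C=\mathbb R_+$, then $\sigma_y(x)$ is the usual slope of $f$ when $f(x)=y$, and is $\infty$ when $f(x)<y$.

For an open set $U$ and $q>0$, put

$$
B(U,q,w):=\{y\in Y\mid \sigma_y(x;w)>1/q\ \text{ for all }x\in U\cap S_y\}.
$$

**Proposition 3.1.**

(i) *The function $\sigma_y(x;\cdot)$ is upper semicontinuous, and $\sigma_y(x;\lambda w)=\lambda^{-1}\sigma_y(x;w)$ for $\lambda>0$.*

(ii) *If $v\le w$, then $\sigma_y(x;v)\ge\sigma_y(x;w)$.*

(iii) *Let $X$ be complete and separable, $\operatorname{epi}f$ be closed, and $Y_0$ be a complete separable affine subspace of $Y$. Then $B(U,q,w)\cap Y_0$ is measurable for every $\sigma$-finite Borel measure on $Y_0$.*

*Proof.* Assertion (i) is immediate from (5). Assertion (ii) follows from the inclusion $S_{y-tw'}\subset S_{y-t(v+w'-w)}$.

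(iii) We have $\sigma_y(x;w)=\inf_n g_n(x,y)$, where

$$
g_n(x,y):=\sup\{t/d(u,x)\mid 0<t<1/n,\ (u,y')\in\operatorname{epi}f,\ \|y-tw-y'\|<t/n\}.
$$

For fixed $t,u,y'$, the constraint on $y$ is open, so $g_n$ is lower semicontinuous. Thus $Y_0\setminus B(U,q,w)$ is the projection of the Borel set

$$
\{(x,y)\in(U\times Y_0)\cap\operatorname{epi}f\mid\sigma_y(x;w)\le1/q\}
$$

and is analytic. By Lusin's theorem [17, Theorem 21.10], analytic subsets of a complete separable metric space are measurable for every $\sigma$-finite Borel measure. ∎

Let $\operatorname{int}C\ne\emptyset$. Since $\sup\{r\ge0\mid z\in C+r\mathring C\}=d(z,Y\setminus C)$, the lower and upper slopes of [4] can be written as follows (cf. [15]):

$$
{}^-|\nabla f|(x)=\limsup_{u\to x}\frac{d(f(x)-f(u),Y\setminus C)}{d(u,x)},\qquad
{}^+|\nabla f|(x)=\limsup_{u\to x}\frac{d(f(u)-f(x),C)}{d(u,x)}.
$$

**Proposition 3.2.** *If $\operatorname{int}C\ne\emptyset$ and $x\in S_y$, then $\sigma_{f(x)}(x)\le\sigma_y(x)$ and*

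$$
{}^-|\nabla f|(x)\le\sigma_{f(x)}(x)\le\min\{\kappa\,{}^-|\nabla f|(x),\ {}^+|\nabla f|(x)\}.
$$

*Proof.* The first assertion holds because $S_{f(x)-tw}\subset S_{y-tw}$.

If $0<r<{}^-|\nabla f|(x)$, there are $u_k\to x$, $u_k\ne x$, such that $f(x)-f(u_k)+t_k\mathbb B\subset C$ for $t_k:=rd(u_k,x)$. Then $u_k\in S_{f(x)-t_kv}$ for all $v\in\mathbb B$, so $\sigma_{f(x)}(x)\ge r$.

Now let $0<r<\sigma_{f(x)}(x)$ and $v\in\mathbb B\setminus(-C)$. There are $t_k\downarrow0$, $w_k\to v$ and $u_k$ with

$$
rd(u_k,x)\le t_k,\qquad f(x)-f(u_k)\in t_kw_k+C.
$$

For large $k$ we have $w_k\notin-C$, so $u_k\ne x$. It follows that

$$
{}^-|\nabla f|(x)\ge r\,d(v,Y\setminus C),\qquad {}^+|\nabla f|(x)\ge r\,d(-v,C).
$$

In the first inequality take $v=c/\|c\|$ with $c\in\mathring C$. In the second, use $d(-v,C)\ge\langle a,v\rangle$ for a unit vector $a\in C^*$ and let $\langle a,v\rangle\to1$. ∎

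**3.2. Strict slopes.** The *strict level slope* at $\bar x\in S_y$ is

$$
\overline\sigma_y(\bar x):=\sup_{\delta>0}\ \inf\{\sigma_y(x)\mid x\in S_y,\ d(x,\bar x)<\delta\}.
$$

It uses local slopes at feasible points, with the level held fixed. By contrast, with $\bar y=f(\bar x)$, the lower bound in (1) is

$$
{}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)=\liminf_{x\to\bar x,\ f_{\bar y}^+(x)\downarrow0}\ \sup_{u\ne x}\frac{d(f(x)-f_{\bar y}(u),Y\setminus C)}{d(u,x)}.
$$

The upper bound has $d(f_{\bar y}(u)-f(x),C)$ in the numerator.

**Example 3.3.** Let $X=Y=\mathbb R^2$ be Euclidean, $C=\mathbb R_+^2$ and $f(x)=(x_1,2x_2)$. At every $\bar x$, the lower bound in (1) is $\max_{\|h\|=1}\min\{h_1,2h_2\}=2/\sqrt5$ and the upper bound is $2$. On the other hand, $\operatorname{Er}f(\bar x)=\overline\sigma_{f(\bar x)}(\bar x)=1$.

**Example 3.4.** Let $X=Y=\mathbb R$ and $C=\mathbb R_+$. Let $I_j$ be the open interval of length $2^{-j}$ centered at the $j$th rational number, and put

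$$
\varphi(y):=\int_0^y\Big(1+\sum_j j\,\mathbf 1_{I_j}\Big),\qquad f:=\varphi^{-1}.
$$

The slope of $f$ is at most $1/j$ on $\varphi(I_j)$. Hence the strict outer slope $\liminf_{x\downarrow\bar x}|\nabla f|(x)$, which is the usual local lower estimate of the modulus, vanishes at every $\bar x$. Yet at almost every $y$ the function $\varphi$ has a finite derivative, and then

$$
\operatorname{Er}_yf(\varphi(y))=\overline\sigma_y(\varphi(y))=1/\varphi'(y)>0.
$$

## 4. Criteria in terms of level slopes

**4.1. Main criterion.** We use Ekeland's variational principle in the following form.

**Theorem 4.1.** [13] *Let $Z$ be a complete metric space and $g:Z\to\mathbb R$ be lower semicontinuous and bounded below. For every $z\in Z$ there is a $z'\in Z$ such that $g(z')+d(z',z)\le g(z)$ and $g(z'')+d(z'',z')>g(z')$ for all $z''\ne z'$.*

**Lemma 4.2.** *Let $X$ be complete, $J\subset[0,\infty)$ be compact with $0\in J$, and $W:J\to\mathbb R$ be continuous with $W(0)=0$. Let $P\subset X\times J$ be closed, with sections $P_s$. Suppose that, whenever $s\in J\setminus\{0\}$ and $x\in P_s$, there are $s'\in J$ and $u\in P_{s'}$ with*

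$$
s'<s,\qquad d(u,x)\le W(s)-W(s').
$$

*Then $d(x,P_0)\le W(s)$ for all $(x,s)\in P$.*

*Proof.* Apply Theorem 4.1 to $P$ with the sum metric and $g(x,s):=W(s)+s$, starting from $(x,s)$. By the assumption, the resulting point $(u,s')$ can satisfy the strict inequality in Theorem 4.1 only if $s'=0$. The other inequality then reads $d(u,x)\le W(s)$. ∎

The next lemma combines slope steps, available at some levels of a line, with jumps over the remaining levels. The cost of the jumps is proportional to the measure of the levels skipped. Put

$$
E(U,L,q,w):=A(U,L)\cap B(U,q,w).
$$

**Lemma 4.3.** *Let $X$ be complete and $\operatorname{epi}f$ be closed. Let $K\subset[0,T]$ be compact, with $0\in K$ and $y+Kw\subset E(U,L,q,w)$. Then, for all $z\in Y$ and $x\in S_{y+Tw+z}$,*

$$
d(x,S_y^U)\le qT+L\|w\|\,(T-|K|)+L\|z\|.
$$

*Proof.* We check the assumption of Lemma 4.2 for

$$
J:=K,\qquad P_s:=S^U_{y+sw},\qquad W(s):=qs+L\|w\|\,\big|[0,s]\setminus K\big|.
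$$

Let $s\in K\setminus\{0\}$ and $x\in P_s$. If $x\notin U$, take $u=x$ and $s'=0$. Otherwise $\sigma_{y+sw}(x;w)>1/q'$ for some $q'\in(0,q)$. Hence there are $t\in(0,s)$, $w'\in Y$ and $u'\in S_{y+sw-tw'}$ such that

$$
d(u',x)<q't,\qquad L\|w'-w\|<q-q'.
$$

Put $s':=\max(K\cap[0,s-t])$. Since $y+s'w\in A(U,L)$,

$$
d(u',P_{s'})\le Lt\|w'-w\|+L\|w\|(s-t-s').
$$

The interval $(s',s-t]$ does not meet $K$, and therefore

$$
d(x,P_{s'})<qt+L\|w\|(s-t-s')\le W(s)-W(s').
$$

So Lemma 4.2 applies. With $b:=\max K$, it gives $d(u,S_y^U)\le W(b)$ for all $u\in P_b$.

Finally, if $x\in S_{y+Tw+z}$, then $d(x,P_b)\le L\|w\|(T-b)+L\|z\|$, because $y+bw\in A(U,L)$. Adding the two estimates completes the proof. ∎

**Theorem 4.4.** *Let $X$ be complete and $\operatorname{epi}f$ be closed.*

(i) *If $\operatorname{int}C\ne\emptyset$, then $\operatorname{Er}f(\bar x)\ge{}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)$ for every $\bar x\in X$.*

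*Suppose in addition that $X$ is separable, $Y$ is a separable Banach space and $\mu$ is admissible. Then, for $\mu$-almost every $y\in Y$, the following hold at all $\bar x\in S_y$:*

(ii) *$\operatorname{Er}_yf(\bar x)\le\overline\sigma_y(\bar x)$;*

(iii) *if $\Lambda<\infty$ and $\operatorname{Er}_yf(\bar x)>0$, then $\operatorname{Er}_yf(\bar x)\ge\Lambda^{-1}\overline\sigma_y(\bar x)$.*

*In particular, if $\Lambda=1$, then at these levels $\operatorname{Er}_yf(\bar x)$ equals either $0$ or $\overline\sigma_y(\bar x)$.*

*Proof.* (i) Let $\bar y=f(\bar x)$ and $0<\gamma<{}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)$. There are an open $U\ni\bar x$ and a $T_0>0$ such that each $x\in U$ with $0<f_{\bar y}^+(x)<T_0$ admits a $u\ne x$ with

$$
\rho:=d(f(x)-f_{\bar y}(u),Y\setminus C)>\gamma d(u,x).
$$

Fix $v\in\mathbb B$ and $T\in(0,T_0)$. We check the assumption of Lemma 4.2 for $J=[0,T]$, $P_s=S^U_{\bar y+sv}$ and $W(s)=s/\gamma$.

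Let $s>0$ and $x\in P_s$. If $x\in P_0$, take $u=x$ and $s'=0$. Otherwise choose $u$ and $\rho$ as above, so that

$$
\bar y+sv-f_{\bar y}(u)+\rho\mathbb B\subset C.
$$

The vector $\bar y-f_{\bar y}(u)$ is zero or lies outside $C$, so it is not in $\operatorname{int}C$. This forces $\rho\le s$. As $f(u)\le f_{\bar y}(u)$, we get $u\in P_{s-\rho}$, and $d(u,x)<\rho/\gamma$. Lemma 4.2 and Proposition 2.1(ii) now give $\operatorname{Er}f(\bar x)\ge\gamma$.

For the other two parts, fix a countable base $\mathcal U$ of open sets in $X$ and a countable set $D\subset H\setminus\{0\}$ dense in $Y$. By Propositions 2.1(iii), 3.1(iii) and 2.3, $\mu$-almost every $y$ has the following property for all $w\in D$:

> $(\mathrm P_w)$ For all $U\in\mathcal U$ and rational $L,q>0$, each of the sets $A(U,L)$ and $E(U,L,q,w)$ that contains $y$ is thick at $y$ along $w$.

Fix such a $y$ and any $\bar x\in S_y$.

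(ii) Let $L>0$ be rational with $1/L<\operatorname{Er}_yf(\bar x)$. Choose $U\in\mathcal U$ with $\bar x\in U$ and $y\in A(U,L)$. For $w\in D$, property $(\mathrm P_w)$ provides $t_k\downarrow0$ with $y-t_kw\in A(U,L)$. If $x\in U\cap S_y$, then

$$
d(x,S^U_{y-t_kw})\le Lt_k\|w\|.
$$

For large $k$ the right-hand side is less than $d(x,X\setminus U)$, so the superscript $U$ can be omitted. Hence

$$
\sigma_y(x;w)\ge\frac1{L\|w\|}\qquad(x\in U\cap S_y). \tag{6}
$$

By the density of $D$ and Proposition 3.1(i), $\sigma_y(x)\ge1/L$ on $U\cap S_y$. Thus $\overline\sigma_y(\bar x)\ge1/L$, which proves (ii).

(iii) Take $\lambda>\Lambda$ and $0<\gamma<\overline\sigma_y(\bar x)$ such that $q:=\lambda/\gamma$ is rational. Since the modulus is positive, there are a rational $L>0$ and a $U\in\mathcal U$ containing $\bar x$ such that $y\in A(U,L)$ and $\sigma_y(x)>\gamma$ on $U\cap S_y$. By Proposition 3.1(i),

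$$
y\in E(U,L,q,w)\qquad\text{for all }w\in\lambda\mathbb B.
$$

Let $\varepsilon>0$. By (4) and the density of $D$, there is a finite $F\subset D\cap\lambda\mathbb B$ with $\mathbb B\subset F+\varepsilon\mathbb B-C$. Since $F$ is finite, $(\mathrm P_w)$ and inner regularity provide a single $T_0>0$ with the following property. For all $w\in F$ and $T\in(0,T_0)$ there is a compact $K\subset[0,T]$ such that

$$
0\in K,\qquad |K|\ge(1-\varepsilon)T,\qquad y+Kw\subset E(U,L,q,w).
$$

Let $v\in\mathbb B$, $T\in(0,T_0)$ and $x\in S_{y+Tv}$. Then $x\in S_{y+Tw+z}$ for some $w\in F$ and $\|z\|\le\varepsilon T$. Lemma 4.3 yields

$$
d(x,S_y^U)\le\big(q+L(\lambda+1)\varepsilon\big)T.
$$

By Proposition 2.1(ii), $\operatorname{Er}_yf(\bar x)\ge(q+L(\lambda+1)\varepsilon)^{-1}$. The number $L$ does not depend on $\varepsilon$, so $\operatorname{Er}_yf(\bar x)\ge\gamma/\lambda$. Let $\gamma\uparrow\overline\sigma_y(\bar x)$ and $\lambda\downarrow\Lambda$. ∎

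Applied to $f_{\bar y}$ in place of $f$, part (i) gives [4, Theorem 4.2(ii)] without the assumption of $C$-boundedness. This part is a variant of known arguments [3, 4, 19]. The contribution of the theorem lies in (ii) and (iii).

**4.2. Sharpness.** We first show that $\Lambda$ cannot be reduced for any cone with interior points. The construction uses maxima of affine functions whose gradients converge weak\* but not in norm. This device is familiar from examples separating Gâteaux and Fréchet differentiability [8].

**Theorem 4.5.** *Let $Y$ be a separable Banach space, $\operatorname{int}C\ne\emptyset$ and $1\le\lambda<\Lambda$. For every compact $Q\subset Y$ there are a complete separable metric space $X$, a bounded $C$-lower semicontinuous $f:X\to Y$ and a point $\bar x\in X$ such that*

$$
\bar x\in S_y\quad\text{and}\quad 0<\lambda\operatorname{Er}_yf(\bar x)<\overline\sigma_y(\bar x)\qquad\text{for all }y\in Q.
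$$

*Proof.* *Step 1: construction.* By Proposition 2.2(i), there are unit vectors $b_n\in C^*$ converging weak\* to some $a\in C^*$ with $\alpha:=\|a\|<1/\lambda$. Choose $\delta\in(0,1/2)$ with $\beta:=1-2\delta>\lambda\alpha$, and put $a_n:=(1-\delta)b_n+\delta a$. Then

$$
\beta<\|a_n\|\le1,\qquad a_n-\delta a\in C^*,
$$

and $a_n\to a$ uniformly on $Q$. After discarding finitely many terms, we find $r_n\in(0,1]$ with $r_n\to0$ and $|\langle a_n-a,y\rangle|\le r_n/2$ on $Q$. The functions

$$
\theta_n(p):=\max\{\langle a,p\rangle,\ \langle a_n,p\rangle-r_n\}
$$

are nondecreasing and $1$-Lipschitz, and they coincide with $a$ on $Q$. Fix $e\in\mathring C$ and $R>1$ with $Q\subset(R-1)\mathbb B$. Choose $\eta>0$ so small that

$$
\alpha':=(1+\eta R)\alpha+\eta(1+4R/\delta)<\beta/\lambda.
$$

Let $Z$ be the $\ell^1$-sum of copies $Z_{n,s}$ of $\mathbb R\times Y$ with the sum norm, indexed by $n\in\mathbb N$ and rational $s$. Whenever

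$$
0<h\le1,\qquad\|p\|\le R,\qquad s+h\le\theta_n(p),
$$

put $[h,p]_{n,s}:=(h,\eta r_nhp)\in Z_{n,s}$. Let $X$ consist of these points and $\bar x:=0$. We also write $[0,p]_{n,s}$ for $\bar x$. Each set $X\cap Z_{n,s}$ is closed, and so is the set of vectors in $Z$ with at most one nonzero component. Hence $X$ is complete and separable. Within one summand,

$$
d([h,p]_{n,s},[h',p']_{n,s})\le(1+\eta R)|h-h'|+\eta r_n\|p-p'\|. \tag{7}
$$

Define $f([h,p]_{n,s}):=p$ for $h>0$, and $f(\bar x):=-Re$. The function $f$ is bounded and continuous on $X\setminus\{\bar x\}$, and $f(\bar x)\le p$ for all $p\in R\mathbb B$. So $f$ is $C$-lower semicontinuous, and $\bar x\in S_y$ whenever $\|y\|\le R$. Fix $y\in Q$.

*Step 2: the modulus is positive.* Let $x=[h,p]_{n,s}\in S_{y+tv}$, where $h>0$, $0<t<1$ and $v\in\mathbb B$. The vector $p':=(1-t)(p-tv)+ty$ satisfies

$$
p'\le y,\qquad\|p'\|\le R,\qquad\|p'-p\|\le2Rt.
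$$

Hence $[\max\{h-2Rt,0\},p']_{n,s}\in S_y$, and (7) gives $d(x,S_y)\le2R(1+\eta R+\eta)t$. Apply Proposition 2.1(ii) with $U=X$.

*Step 3: the modulus is at most $1/\beta$.* Choose $v_n\in\mathbb B$ with $\langle a_n,v_n\rangle\ge\beta$ and a rational $s_n$ with $0<s_n-\langle a,y\rangle<r_n/2$. Put

$$
p_n:=y+\sqrt{r_n}\,v_n,\qquad h_n:=\beta\sqrt{r_n}-2r_n.
$$

For large $n$ we have $0<h_n\le1$ and

$$
\theta_n(p_n)\ge\langle a,y\rangle+\beta\sqrt{r_n}-\tfrac32r_n\ge s_n+h_n.
$$

Thus $x_n:=[h_n,p_n]_{n,s_n}\in X$, and $x_n\to\bar x$.

If $p\le y$, then $\theta_n(p)\le\langle a,y\rangle<s_n$. Therefore $S_y\cap Z_{n,s_n}=\{0\}$, and $d(x_n,S_y)\ge h_n$. Since $f_y^+(x_n)\le\sqrt{r_n}$, we obtain $\operatorname{Er}_yf(\bar x)\le1/\beta$.

*Step 4: the level slope is at least $1/\alpha'$ on $S_y$.* We have $\sigma_y(\bar x)=\infty$, because $\|y\|<R$. Let $x=[h,p]_{n,s}\in S_y$ with $h>0$, and let $v\in\mathbb B$. Put $c:=y-p\in C$, $M:=2/(\delta r_n)\ge1$ and

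$$
p':=p+t(Mc-v)=(1-Mt)p+Mt(y-v/M).
$$

For small $t>0$ we have $\|p'\|\le R$ and $y-tv-p'=(1-Mt)c\in C$.

We claim that $\theta_n(p')\ge\theta_n(p)-\alpha t$. If $\theta_n(p)=\langle a,p\rangle$, this follows from $\langle a,c\rangle\ge0$. Otherwise $\langle a_n-a,p\rangle>r_n$, and hence

$$
\langle a,c\rangle\ge\langle a-a_n,c\rangle\ge r_n/2.
$$

Then $\langle a_n,c\rangle\ge\delta\langle a,c\rangle\ge1/M$, so $\theta_n(p')\ge\langle a_n,p'\rangle-r_n\ge\theta_n(p)$. This proves the claim.

Consequently $[h-\alpha t,p']_{n,s}\in S_{y-tv}$ for small $t$. By (7) and $\|c\|\le2R$, this point is within $\alpha't$ of $x$. Hence $\overline\sigma_y(\bar x)\ge1/\alpha'>\lambda/\beta$, and Steps 2 and 3 complete the proof. ∎

Every Borel probability measure on a separable Banach space gives positive mass to some compact set. Thus, when $\operatorname{int}C\ne\emptyset$, no choice of measure permits a constant smaller than $\Lambda$ in Theorem 4.4(iii). In particular, the exact alternative $\operatorname{Er}_yf(\bar x)\in\{0,\overline\sigma_y(\bar x)\}$ holds almost everywhere for all $X$ and $f$ in Theorem 4.4 if and only if $\Lambda=1$.

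The other restrictions are needed already for $Y=\mathbb R$ and $C=\mathbb R_+$.

**Example 4.6** (the zero alternative). With $e_0$ and $e_{n,j}$ distinct basis vectors of $\ell^1$, let

$$
X:=[0,1]e_0\cup\{j4^{-n}e_0+2^{-n}e_{n,j}\mid n\ge1,\ 0\le j\le4^n\}.
$$

This set is compact. Let $f$ be the $e_0$-coordinate, let $y\in(0,1)$ be irrational, and put $\bar x:=ye_0$. Then $\sigma_y(\bar x)=1$, and $\sigma_y(x)=\infty$ at the other points of $S_y$. So $\overline\sigma_y(\bar x)=1$.

For every $n$, the isolated point with $0<j4^{-n}-y<4^{-n}$ has residual less than $4^{-n}$ and distance at least $2^{-n}$ from $S_y$. These points tend to $\bar x$, so $\operatorname{Er}_yf(\bar x)=0$.

**Example 4.7** (every null set can be exceptional). We adapt the classical construction of a Lipschitz function that is not differentiable on a given null set $N\subset\mathbb R$. Choose open sets $G_1\supset G_2\supset\dots\supset N$ with $|G_1|<\infty$ and

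$$
|G_{k+1}\cap(z-t,z+t)|\le t/4\qquad(z\notin G_k,\ t>0).
$$

To obtain $G_{k+1}$, for each integer $j$ cover the part of $N$ in $\{s\mid2^{-j}<d(s,\mathbb R\setminus G_k)<2^{2-j}\}$ by an open subset of this set of measure at most $2^{-j-3}$. Put

$$
G:=\bigcup_{k\text{ odd}}(G_k\setminus G_{k+1}),\qquad\varphi(y):=\int_0^y(1+\mathbf 1_G),\qquad f:=\varphi^{-1}.
$$

For $y\in N$, the components $(l_k,m_k)$ of $G_k$ containing $y$ shrink to $y$. The set $G$ occupies at least $3/4$ of $(y,m_k)$ for odd $k$, and at most $1/4$ of $(l_k,y)$ for even $k$. Hence, at $\bar x=\varphi(y)$,

$$
\tfrac12\le\operatorname{Er}_yf(\bar x)\le\tfrac47<\tfrac45\le\overline\sigma_y(\bar x).
$$

Separability of $X$ cannot be omitted either. If $X=\mathbb R$ has the discrete metric and $f(x)=x$, then $\operatorname{Er}_yf(y)=\infty$ and $\overline\sigma_y(y)=0$ for all $y$.

**4.3. Error bound criteria.** Theorem 4.4 and Proposition 3.2 give a version of (1) in which both slopes are local.

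**Corollary 4.8.** *Let $X$ be complete and separable, $Y$ be a separable Banach space, $\operatorname{int}C\ne\emptyset$, $\operatorname{epi}f$ be closed and $\mu$ be admissible. For $\mu$-almost every $\bar y$ and every $\bar x$ with $f(\bar x)=\bar y$ and $\operatorname{Er}f(\bar x)>0$,*

$$
\Lambda^{-1}\liminf_{x\to\bar x,\ x\in S_{\bar y}}{}^-|\nabla f|(x)\le\operatorname{Er}f(\bar x)\le\min\{\kappa\,{}^-|\nabla f|(\bar x),\ {}^+|\nabla f|(\bar x)\},
$$

*where $x=\bar x$ is allowed in the lower limit. The modulus is positive, in particular, if ${}^{-}\overline{|\nabla f|}^{\diamond}(\bar x)>0$.*

The last theorem allows any normed space $Y$ and applies on every line with a given interior direction. Its second part excludes the zero alternative by a condition on level slopes alone. Integrating reciprocal slopes over levels is an idea known from the theory of Łojasiewicz inequalities [6].

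**Theorem 4.9.** *Let $X$ be complete and separable, $\operatorname{epi}f$ be closed, $\operatorname{int}C\ne\emptyset$, $e\in\mathring C$, $y_0\in Y$ and $y_s:=y_0+se$.*

(i) *For almost every $s\in\mathbb R$ and every $\bar x\in S_{y_s}$, either $\operatorname{Er}_{y_s}f(\bar x)=0$ or*

$$
\|e\|^{-1}\,\overline\sigma_{y_s}(\bar x)\le\operatorname{Er}_{y_s}f(\bar x)\le\|e\|\,\overline\sigma_{y_s}(\bar x).
$$

(ii) *Let $U\subset X$ be open, $I$ be a bounded open interval and $m:I\to[0,\infty]$ be integrable. Suppose that $\sigma_{y_s}(x)>0$ and $1/\sigma_{y_s}(x)\le m(s)$ for all $s\in I$ and $x\in U\cap S_{y_s}$. Then $\operatorname{Er}_{y_s}f(\bar x)>0$ for almost every $s\in I$ and every $\bar x\in U\cap S_{y_s}$.*

*Proof.* (i) Apply Propositions 2.1(iii) and 3.1(iii) with $Y_0=y_0+\mathbb Re$. By Lebesgue's density theorem, $y_s$ has property $(\mathrm P_e)$ for almost every $s$. Since $\mathbb B\subset e-C$, the proof of Theorem 4.4(iii) works with $F=\{e\}$ and $\lambda=\|e\|$, and gives the lower estimate. The upper estimate follows from (6) with $w=e$, because $\sigma_y(x)\ge\sigma_y(x;e)$ by Proposition 3.1(ii).

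(ii) By the Vitali–Carathéodory theorem, there is an integrable lower semicontinuous $g:I\to[1,\infty]$ with $g\ge m+1$. Fix $[\tau,\tau+T]\subset I$. We check the assumption of Lemma 4.2 for

$$
J:=[0,T],\qquad P_s:=S^U_{y_{\tau+s}},\qquad W(s):=2\|e\|\int_\tau^{\tau+s}g.
$$

Let $s>0$ and $x\in P_s$. As before, we may assume that $x\in U$. Choose a finite $q$ with $1/\sigma_{y_{\tau+s}}(x)<q<g(\tau+s)$. By (5) and homogeneity, there are arbitrarily small $t>0$, together with $w'$ and $u$, such that

$$
\|w'-e\|\le\tfrac12,\qquad u\in S_{y_{\tau+s}-tw'},\qquad d(u,x)<q\|e\|t.
$$

Since $w'\ge e/2$, we have $u\in P_{s-t/2}$. Since $g>q$ near $\tau+s$, we also have $q\|e\|t\le W(s)-W(s-t/2)$ for small $t$.

For $v\in\mathbb B$ we have $S_{y_\tau+Tv}\subset S_{y_{\tau+T}}$. Lemma 4.2 therefore gives

$$
d(x,S^U_{y_\tau})\le2\|e\|\int_\tau^{\tau+T}g\qquad(x\in S_{y_\tau+Tv}).
$$

For almost every $\tau$, the right-hand side is $O(T)$ as $T\downarrow0$. Proposition 2.1(ii) completes the proof. ∎

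For a system of inequalities with values in $\ell^\infty(\Gamma)$, where $\Gamma$ is any index set, one can take $e\equiv1$, so that $\|e\|=1$. Under the assumptions of (ii), the modulus at each feasible point of $U$ is then positive and equal to the strict level slope for almost every constant shift $s\in I$ of the right-hand side.

## 5. Conclusion

For functions with closed epigraph from a complete separable metric space to an ordered separable Banach space, local slopes on the sublevel set determine a positive error bound modulus at almost every level, up to the factor $\Lambda$. The factor is $1$ in finite dimensions and for order unit norms, and it is optimal for every cone with interior points. At an individual level the estimate can fail, and the nonlocal formulas of [3, 10, 19] remain the general tool.

## References

1. D. Azé, A survey on error bounds for lower semicontinuous functions, *ESAIM Proc.* **13** (2003), 1–17.
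2. D. Azé and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.* **10** (2004), 409–425.
3. E. M. Bednarczuk and A. Y. Kruger, Error bounds for vector-valued functions: necessary and sufficient conditions, *Nonlinear Anal.* **75** (2012), 1124–1140.
4. E. M. Bednarczuk and A. Y. Kruger, Error bounds for vector-valued functions on metric spaces, *Vietnam J. Math.* **40** (2012), 165–180.
5. V. I. Bogachev, *Gaussian Measures*, AMS, Providence, RI, 1998.
6. J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* **362** (2010), 3319–3363.
7. J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.* **28** (2018), 1867–1891.
8. J. M. Borwein and M. Fabian, On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability, *Canad. J. Math.* **45** (1993), 1121–1134.
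9. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
10. N. D. Cuong and A. Y. Kruger, Error bounds revisited, *Optimization* **71** (2022), 1021–1053.
11. A. L. Dontchev, M. Quincampoix and N. Zlateva, Aubin criterion for metric regularity, *J. Convex Anal.* **13** (2006), 281–297.
12. J. Duda, Metric and $w^*$-differentiability of pointwise Lipschitz mappings, *Z. Anal. Anwend.* **26** (2007), 341–362.
13. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
14. H. Frankowska, Some inverse mapping theorems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 183–234.
15. T. X. D. Ha, Slopes, error bounds and weak sharp Pareto minima of a vector-valued map, *J. Optim. Theory Appl.* **176** (2018), 634–649.
16. A. D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* **335** (2007), 882–901.
17. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
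18. B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, *Proc. Amer. Math. Soc.* **121** (1994), 113–123.
19. A. Y. Kruger, Error bounds and metric subregularity, *Optimization* **64** (2015), 49–79.
20. M. H. Li, K. W. Meng and X. Q. Yang, On error bound moduli for locally Lipschitz and regular functions, *Math. Program.* **171** (2018), 463–487.
21. J.-S. Pang, Error bounds in mathematical programming, *Math. Program.* **79** (1997), 299–332.
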